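# The Price of Reusing a Batch: Tight Sample Complexity of Multiaccuracy Boosting and Adversarial Actor-Critic

Claude

*Autonomous unpublished manuscript*

## Abstract

Multiaccuracy boosting and several offline actor-critic methods repeat two steps: find the test that the current predictor violates most on the data, and make an exponential-weights update. With $N$ tests and one reused sample, the known guarantee for error $\epsilon$ is $O(\log N/\epsilon^4)$ samples, although $O(\log N/\epsilon^2)$ suffice for the learning problem. We prove that this gap is real. For every step size and number of rounds, the algorithm needs $\Omega(\log N/\epsilon^4)$ samples, even with exact best responses. More generally, with $R\lesssim1/\epsilon$ consecutive batches, its sample complexity is $\Theta(\log N/(R\epsilon^4))$. We also prove an $\Omega(\log N/\epsilon^4)$ bound for every booster whose auditor sees the whole sample and is only required to be accurate up to sampling error. The lower bounds hold once $N$ exceeds a fixed polynomial in $1/\epsilon$.

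## 1 Introduction

Many learning algorithms alternate between a predictor and an auditor. The auditor searches a class of tests for one that correlates with the current errors, and the predictor moves in that direction. This loop underlies the regularity lemma of Trevisan et al. (2009) and boosting for multiaccuracy and multicalibration (Hébert-Johnson et al., 2018; Kim et al., 2019). With a critic as the auditor, it also underlies adversarial methods for offline reinforcement learning and imitation (Cheng et al., 2022; Moulin et al., 2025).

The loop needs about $T=\epsilon^{-2}$ rounds to reach error $\epsilon$. Its output depends on $T$ tests, so a union bound asks for $T\log N/\epsilon^2=\log N/\epsilon^4$ samples. A fresh sample in every round gives the same total. Online methods need only $\log N/\epsilon^2$ samples, and the union bound charges for many sequences of tests that the auditor would never select. This leaves open whether the plain algorithm is suboptimal or its analysis is loose. To our knowledge, no lower bound above $\log N/\epsilon^2$ was known for it.

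We show that the algorithm is suboptimal, and we determine how much fresh batches help.

- **A tight rate.** With $n$ samples divided into $R\lesssim(n/\log N)^{1/3}$ batches, the worst-case error under the best tuning is of order $(\log N/(nR))^{1/4}$ (Theorems 4.1 and 4.2). One batch therefore costs $\Theta(\log N/\epsilon^4)$ samples, and about $1/\epsilon$ batches cost $\Theta(\log N/\epsilon^3)$.
- **Stopping rules and actor-critic.** An oracle that chooses the best iterate improves the single-batch rate by at most a factor $O(\log T)$. Adversarial actor-critic can fall short of its own logging policy by $\Omega((\log N/n)^{1/4})$, already in a realizable two-action contextual bandit.
- **Arbitrary boosters.** If the auditor sees the whole sample and has the tolerance of a statistical learner, no update or aggregation rule improves on $\log N/\epsilon^4$ (Theorem 5.1).

### 1.1 Related Work

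**Upper Bounds for Boosting.** Hébert-Johnson et al. (2018) and Haghtalab et al. (2023) control reuse by adding noise to the audit, which reduces the factor $T$ to about $\sqrt T$. Ghai and Singh (2024) obtain an $\epsilon^{-3}$ bound for agnostic boosting by mixing old and new samples. Online-to-batch methods attain $\epsilon^{-2}$ for multiaccuracy (Gupta et al., 2022; Haghtalab et al., 2023; Okoroafor et al., 2025). Thus the exponents three and two were known for other algorithms. Our upper bound uses a standard contraction argument, and our main contribution is the lower bounds.

**Data Reuse in Policy Learning.** The guarantees of Xie et al. (2021) and Cheng et al. (2022) depend on the size of a policy class. Exponential weights over $T$ critics can generate $N^T$ policies. Moulin et al. (2025) obtain $\epsilon^{-4}$ for imitation with general critics and $\epsilon^{-2}$ with linear ones. Haußmann et al. (2026) and Montenegro et al. (2026) study reuse in fitted Q-iteration and proximal policy optimization, respectively.

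**Lower Bounds from Overfitting.** Combining spuriously correlated variables is a classical way to overfit (Freedman, 1983; Dwork et al., 2015; Blum and Hardt, 2015). Our construction makes the best-response dynamics do this. Prokhorenkova et al. (2018) identified the resulting prediction shift in gradient boosting and exhibited a bias of order $1/n$ in a two-round example. Høgsgaard et al. (2023) proved that AdaBoost loses a logarithmic factor. The closest results in form concern full-batch gradient methods in stochastic convex optimization (Amir et al., 2021a,b; Livni, 2024). Those constructions choose a nonsmooth loss, whereas here the loss is fixed to be logistic.

## 2 Preliminaries

**Multiaccuracy.** An instance consists of a distribution of $(x,y)\in\mathcal X\times\{\pm1\}$ and a class $\mathcal F$ of at most $N$ tests $f:\mathcal X\to[-1,1]$, closed under negation. The error of a predictor $p:\mathcal X\to[-1,1]$ is

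$$\operatorname{err}(p)=\max_{f\in\mathcal F}\mathbb E[f(x)(y-p(x))].$$

It is nonnegative and convex in $p$.

**The One-pass Benchmark.** Error $O(\sqrt{\log N/n})$ is attainable by a known online argument. Run Hedge over $\mathcal F$, and predict the sign of its current weighted average test $\bar f$. Then $\bar f(x)(y-\operatorname{sign}\bar f(x))\le0$ at every point. Hedge's regret bound and Azuma's inequality give the claim for the average predictor.

**Additional Notations.** The data consist of $R$ independent batches of $b$ i.i.d. points. Each batch is used for $k$ rounds. We write

$$n=Rb,\qquad T=Rk,\qquad L=\log N,\qquad \kappa=\sqrt{L/b}.$$

The average over the batch used in round $t$ is $\hat{\mathbb E}_t$. The letters $c,C$ denote positive absolute constants that may change between occurrences. Numbered constants are fixed.

## 3 Algorithm

### 3.1 Boosting as a Two-player Game

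At each $x$, the predictor runs exponential weights over the two labels. The mean of the resulting distribution is a hyperbolic tangent. The auditor best-responds on the current batch.

> **Algorithm 1: Multiaccuracy boosting with batch reuse**
>
> 1. **Input:** $R$ batches, step size $\eta>0$, and $k$ rounds per batch. Set $g_0=p_0=0$.
> 2. For $t=1,\dots,T$, using batch $\lceil t/k\rceil$:
>    - Choose $f_t\in\arg\max_{f\in\mathcal F}\hat{\mathbb E}_t[f(x)(y-p_{t-1}(x))]$.
>    - Set $g_t=g_{t-1}+\eta f_t$ and $p_t=\tanh g_t$.
> 3. Return $\bar p=\frac1T\sum_{t=0}^{T-1}p_t$.

Ties may be broken by any rule that does not inspect later batches.

### 3.2 Adversarial Actor-Critic

Consider an offline contextual bandit with actions $a\in\{\pm1\}$ and a class $\mathcal Q$ of $[0,1]$-valued critics containing the true mean reward. Starting from the uniform policy, adversarial actor-critic iterates

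$$
\begin{aligned}
Q_t&\in\arg\min_{Q\in\mathcal Q}\ \hat{\mathbb E}_t[Q(x,\pi_{t-1})-Q(x,a)]+\operatorname{Pen}(Q),\\
\pi_t(a\mid x)&\propto\pi_{t-1}(a\mid x)\,e^{\eta Q_t(x,a)},
\end{aligned}\tag{1}
$$

and returns the uniform mixture $\bar\pi$ of $\pi_0,\dots,\pi_{T-1}$. We allow any penalty that depends on $Q$ only through its values at logged pairs. A multiple of the squared reward error gives the one-step form of the method of Cheng et al. (2022). A zero penalty gives that of Moulin et al. (2025).

## 4 Theoretical Analysis

We begin with the guarantee that the lower bound will match.

**Theorem 4.1.** *On every instance, Algorithm 1 satisfies*

$$\mathbb E\operatorname{err}(\bar p)\le\frac{\log2}{\eta T}+\frac\eta2+C(1+\eta k)\kappa .$$

*For $\kappa\le1$, the choices $k=\lceil1/\kappa\rceil$ and $\eta=T^{-1/2}$ give error $O(\sqrt{\kappa/R}+\kappa)$. If the auditor maximizes only to additive accuracy $\nu$, the bound increases by $\nu$.*

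The lower bound needs a class of at least polynomial size. Let $c_0$ be a sufficiently small absolute constant.

**Assumption 1 (Class and batch size).** $\kappa\le c_0$ and $N\ge(R/\kappa)^4$.

**Theorem 4.2.** *Suppose Assumption 1 holds, and let $\eta>0$ and $k\ge1$ satisfy $\min\{R,\eta k\}\le c_0/\kappa$. There is an instance, with $y$ a function of $x$, on which with probability at least $1-C\kappa$,*

$$\operatorname{err}(p)\ge c\left(\sqrt{\kappa/R}+\kappa\right)$$

*for $p=\bar p$ and for every $p=p_t$ with $T-k/2\le t\le T$. For $\bar p$, the bound is witnessed by a test $f^\star$ that does not depend on the sample.*

**Discussion on Theorem 4.2.** In terms of the total sample size, the two theorems give the rate

$$\left(\frac L{nR}\right)^{1/4}+\left(\frac{LR}n\right)^{1/2},$$

which corresponds to

$$n=\Theta\left(\frac{L}{R\epsilon^4}+\frac{RL}{\epsilon^2}\right).$$

For $R\le c/\epsilon$, and in particular for one batch, the lower bound places no restriction on the tuning. The expression is smallest at $R\asymp1/\epsilon$, where each batch has about $L/\epsilon^2$ points and is used about $1/\epsilon$ times.

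The theorem does not cover runs in which both $R$ and $\eta k$ exceed $c_0/\kappa$. As usual for a worst-case bound, the instance may depend on the parameters of the algorithm.

**Proof Sketch.** Large steps oscillate and short runs underfit, so the main case is a long run with small steps. We use three regions.

On a positively labeled region, the tests contain independent random signs. These carry no information, but one of them always has empirical correlation of order $\kappa$ with the residual. A weak true signal on a second region prevents the auditor from retracting the signs it has added. Adding total weight $B$ during a batch then raises the predictions at training points by about $\kappa B$ relative to fresh points.

An intercept shared with a third, negatively labeled region restores the average residual on the batch. This creates a population error of order $\kappa B$. The weak signal can support total weight $RB\lesssim1/(\kappa B)$, which gives $\kappa B\asymp\sqrt{\kappa/R}$.

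At the usual step size, a step along a random sign can increase the empirical loss on its region. We therefore track the difference between empirical and population loss, in which the second-order terms nearly cancel. Appendix B contains the proof and derives the following consequences.

**Corollary 4.3 (Stopping rules).** *Let $R=1$ and $J=\lceil\log_2T\rceil+1$. Suppose $J\kappa\le c$ and $N\ge(4/\kappa)^{4J}$. For every $\eta>0$, there is an instance on which, with probability at least $0.9$,*

$$\min_{0\le t\le T}\operatorname{err}(p_t)\ge\frac cJ\left(\frac Ln\right)^{1/4}.$$

**Corollary 4.4 (Actor-critic).** *Under the conditions of Theorem 4.2, there is a realizable two-action contextual bandit with $|\mathcal Q|\le N$ such that, for every penalty and with probability at least $1-C\kappa$, the output of (1) earns at least $c(\sqrt{\kappa/R}+\kappa)$ less than the logging policy.*

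The comparator in Corollary 4.4 has concentrability one, but it need not be optimal. With zero penalty and $R=1$, the corollary shows that the exponent four is tight for the imitation scheme.

## 5 A Lower Bound for Arbitrary Boosters

We next allow any update rule, and give the auditor a small tolerance.

**Definition 1 (Single-batch booster).** A possibly randomized booster sees the labels of $n$ i.i.d. points. In each of $T$ rounds, it submits a vector $r_t\in[-2,2]^n$. The auditor selects $f_t\in\mathcal F$ and reveals its values on the sample. Finally, the booster chooses a measurable $\psi:[-1,1]^T\to[-1,1]$ and predicts $p=\psi(f_1,\dots,f_T)$.

The auditor may inspect the whole sample. It is *$\nu$-accurate* if it always returns a test with

$$\hat{\mathbb E}[f_tr_t]\ge\max_{f\in\mathcal F}\hat{\mathbb E}[fr_t]-\nu.$$

**Theorem 5.1.** *Let $\epsilon\le1/200$, $N\ge\epsilon^{-100}$, $n\le10^{-5}L/\epsilon^4$, and $\nu=5\sqrt{\log(NT)/n}$. For every single-batch booster, there are an instance with $\{\pm1\}$-valued tests and a $\nu$-accurate auditor such that $\operatorname{err}(p)>\epsilon$ with probability at least $1/3$.*

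**Discussion on Theorem 5.1.** For $T\le N$, the tolerance is of the order of ordinary sampling error. It is $O(\epsilon^2)$ at the threshold sample size, and Theorem 4.1 matches the bound. The theorem covers line search, clipping, regularization and fully corrective updates. It also covers boosters for any notion of multicalibration that implies multiaccuracy. It does not cover a booster that withholds data from the auditor.

**Proof Sketch.** By choosing among many equivalent tests, the auditor can shift the apparent log-odds of every returned test by about $\epsilon^2$ without detection. An accurate predictor must respond to about $\epsilon^{-2}$ independent signals, each with strength $\epsilon$. Its mean therefore moves by about $\epsilon$ under the shift. Appendix C makes this precise.

## A Detailed Proof of Theorem 4.1

The loss $\ell(g,y)=\log\cosh g-yg$ vanishes at $g=0$ and is at least $-\log2$. Its derivative is $\tanh g-y$, and its second derivative is at most one. Taylor's theorem and telescoping give, at every $(x,y)$,

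$$\frac1T\sum_{t=1}^Tf_t(x)(y-p_{t-1}(x))\le\frac{\log2}{\eta T}+\frac\eta2.$$

Consider a batch that starts after round $t_0$. The function $g_{t_0}$ is independent of this batch, and all iterates audited on it lie in $g_{t_0}+\eta k\operatorname{conv}\mathcal F$. Let $Z$ be the largest absolute difference between the empirical and population means of $f(y-\tanh g)$, over $f\in\mathcal F$ and $g$ in this set.

Lemma D.1, applied to $fy$ and to $f\tanh g$, gives $\mathbb EZ\le C(1+\eta k)\kappa$. In each round of the batch,

$$\operatorname{err}(p_{t-1})\le\mathbb E_{x,y}[f_t(y-p_{t-1})]+2Z+\nu.$$

Averaging over rounds and using convexity of $\operatorname{err}$ proves the theorem. ∎

## B Detailed Proof of Theorem 4.2

**Remark.** We allow each batch to have any fixed size between $b/2$ and $b$. This slack is used for Corollary 4.3.

### B.1 The Hard Instance

Let $M=\lfloor N/6\rfloor$. An input consists of a uniform region in $\{0,+,-\}$ and an independent uniform vector $\xi\in\{\pm1\}^M$. The label is $-1$ on region $-$ and $+1$ elsewhere. Write $\mathbf 1_0,\mathbf 1_+,\mathbf 1_-$ for the region indicators, and let $h_w=\sum_jw_j\xi_j$.

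Suppose for now that $R\kappa\le c_0$. We use a small absolute constant $\beta$ and take $c_0\le\beta^4/100$. The constants $C_1,\dots,C_4$ below, and those hidden in $O(\cdot)$, do not depend on $\beta$. Set

$$\Delta=\beta\sqrt{\kappa/R},\qquad B=\Delta/\kappa.$$

Then

$$B\ge1,\qquad\kappa\le\beta\Delta/10,\qquad\Delta\le\beta,\qquad RB\Delta=\beta^2.\tag{2}$$

The main case is

$$\eta\le\beta\Delta\qquad\text{and}\qquad\eta k\ge20B.\tag{3}$$

In this case, define

$$\alpha=\frac B{\eta k}\le\frac1{20},\qquad a=\alpha\eta=\frac Bk\le\Delta,\qquad\gamma=\frac1{\eta T}=\frac{\alpha\Delta}{\beta^2}\le1.$$

The class consists of the tests

$$\sigma(\gamma\mathbf 1_0+\alpha\xi_j\mathbf 1_+)+\frac s2(\mathbf 1_++\mathbf 1_-),\qquad\sigma\in\{-1,0,1\},\quad s\in\{\pm1\},\quad j\le M.$$

It is closed under negation, is bounded by one, and has at most $N$ elements. Let $f^\star=(\mathbf 1_++\mathbf 1_-)/2$.

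For a given batch, let $q_0,q_+,q_-$ be the region frequencies. Let $\mathbb E_m$ be the average over its $m$ points in region $+$. For a function $F$ of $\xi$, write $\delta[F]=\mathbb E_mF-\mathbb EF$.

**Lemma B.1.** *Fix $\rho\in[\Delta,1]$ and $w^0$ with $\|w^0\|_2\le\rho$. Let $W=\{w^0+v:v\ge0,\ \|v\|_1\le B\}$. With probability at least $1-C\kappa/R$, a fresh batch has the following properties.*

- **(G1)** *Each region frequency is within $\kappa$ of $1/3$, and hence lies in $[1/4,1/2]$.*
- **(G2)** *We have $|\delta[\xi_j]|\le C_1\kappa$ for all $j$, and $|\delta[h_{w^0}]|\le C_1\kappa$. Moreover, $|\delta[\zeta\chi(h_w+u)]|\le C_1\Delta$ for all $w\in W$, $|u|\le1$, $\zeta\in\{1,\xi_1,\dots,\xi_M\}$ and $\chi\in\{\tanh,\operatorname{sech}^2\}$.*
- **(G3)** *For all $w\in W$ with $\|w\|_2\le\rho$, both $|\delta[\log\cosh h_w]|$ and $|\delta[\tanh h_w-h_w]|$ are at most $C_1\rho\Delta$.*
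- **(G4)** *Every $r\in[0,2]^m$ with $\mathbb E_mr\ge1/2$ satisfies $\max_j\mathbb E_m[\xi_jr]\ge\kappa/8$.*

*Proof.* Hoeffding's inequality gives (G1). Condition on the regions, so that $b/8\le m\le b$. The first two bounds in (G2) are Hoeffding bounds for Rademacher sums. The last follows from Lemma D.1 with the functions $\pm1,\pm\xi_j$ and radius $B+1$. Lemmas D.2 and D.3 give (G3) and (G4). The total failure probability is at most $C/N+CN^{-3/4}\kappa^{-2}\le C\kappa/R$. ∎

### B.2 The Auditor's Choices

Write $(\sigma_t,s_t,j_t)$ for the choice in round $t$. If $\sigma_1=\dots=\sigma_t=1$, then $g_t$ equals $t/T$ on region $0$, equals $h_t+u_t$ on region $+$, and equals $u_t$ on region $-$. Here

$$w_t=a\sum_{\tau\le t}e_{j_\tau},\qquad h_t=h_{w_t},\qquad u_t=\frac\eta2\sum_{\tau\le t}s_\tau.$$

Set $C_2=4C_1+1$, $C_3=8C_1+17$ and $\rho=\beta\sqrt{C_2}$. Take $\beta$ small enough that $\rho\le1/2$ and $(C_2+C_3)\beta\le1/2$. Call time $t$ *regular* if

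$$\sigma_1=\dots=\sigma_t=1,\qquad\|w_t\|_\infty\le C_2\Delta,\qquad|u_t|\le C_3\Delta.$$

At a regular time, $\|w_t\|_2^2\le C_2\Delta\cdot RB=\rho^2$. A batch that starts after a regular time $t_0$ is *good* if it satisfies (G1)–(G4) with $w^0=w_{t_0}$. On that batch, define

$$r_t=1-\tanh(h_t+u_t),\qquad D_t=q_+\mathbb E_mr_t-q_-(1+\tanh u_t).$$

**Lemma B.2.** *If $t_0$ is regular and the next batch is good, then every $t\in\{t_0+1,\dots,t_0+k\}$ is regular, and $\mathbb E_m[\xi_{j_t}r_{t-1}]\ge\kappa/8$.*

*Proof.* Assume that $t-1$ is regular, and omit this subscript. The empirical correlation of test $(\sigma,s,j)$ is $\sigma Z_j+sD/2$, where

$$Z_j=q_0\gamma\left(1-\tanh\tfrac{t-1}T\right)+\alpha q_+\mathbb E_m[\xi_jr].$$

**Step 1: the sign $\sigma_t$.** Averaging over $\xi_j$ gives

$$\mathbb E[\xi_j\tanh(h+u)]=\frac12\int_{-w_j}^{w_j}\mathbb E\operatorname{sech}^2(h-w_j\xi_j+u+z)\,dz\in[w_j/2,\,w_j].\tag{4}$$

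The lower bound uses $\operatorname{sech}^2x\ge1-x^2$, $\|w\|_2\le1/2$ and $|u+z|\le1/2$. By (G2),

$$-w_j-2C_1\Delta\le\mathbb E_m[\xi_jr]\le-w_j/2+2C_1\Delta.\tag{5}$$

Since $q_0(1-\tanh1)\ge1/20$, every $j$ satisfies

$$Z_j\ge\alpha\Delta\left(\frac1{20\beta^2}-C_2-2C_1\right)>0$$

for small $\beta$. Thus $\sigma_t=1$, and $j_t$ maximizes $\mathbb E_m[\xi_jr]$.

**Step 2: the weights.** By symmetry, $\mathbb E\tanh h=0$. Hence $\mathbb E_mr\ge1-|u|-C_1\Delta\ge1/2$, and (G4) gives $\mathbb E_m[\xi_{j_t}r]\ge\kappa/8$. Inequality (5) now implies $w_{j_t}\le4C_1\Delta$. After the update, this coordinate is at most $C_2\Delta$.

**Step 3: the intercept.** If $u>0$, then $\mathbb E\tanh(h+u)\ge0$ and $\tanh u\ge u/2$. Therefore $D\le2\kappa+C_1\Delta-u/8$. The symmetric bound holds for $u<0$. Whenever $|u|>8(C_1+2)\Delta$, the next update thus moves $u$ toward zero. Each update has size at most $\Delta$, so $|u_t|\le C_3\Delta$. ∎

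### B.3 Accumulated Bias

Define the population counterpart of $D_t$ by

$$V_t=2\,\mathbb E[f^\star(y-p_t)]=\tfrac13\left(\mathbb Er_t-1-\tanh u_t\right).$$

**Lemma B.3.** *Under the conditions of Lemma B.2, suppose also that $V_{t_0}\ge0$. Then, for $0\le i\le k$,*

$$V_{t_0+i}\ge\frac ik\cdot\frac\Delta{24}-C_4\beta\Delta.$$

*Proof.* Let $t=t_0+i$. Sums below run over $t_0<\tau\le t$. Integrating the bound for $\operatorname{sech}^2$ in (G2) gives

$$\left|\delta[\zeta\tanh(h_w+u)]-\delta[\zeta\tanh h_w]\right|\le C_1C_3\Delta^2\quad\text{for }|u|\le C_3\Delta.\tag{6}$$

**Step 1: bias of the score.** By Lemma B.2 and the nonnegativity in (4),

$$\frac ik\cdot\frac\Delta8\le\sum_\tau a\,\mathbb E_m[\xi_{j_\tau}r_{\tau-1}]\le\delta[h_t-h_{t_0}]-\sum_\tau a\,\delta[\xi_{j_\tau}\tanh(h_{\tau-1}+u_{\tau-1})].$$

By (6) and (2), removing the intercepts changes the last sum by $O(B\Delta^2)=O(\beta^2\Delta)$. Since $\xi_j^2=1$, Taylor's formula gives

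$$\log\cosh h_\tau-\log\cosh h_{\tau-1}=a\xi_{j_\tau}\tanh h_{\tau-1}+a^2\int_0^1(1-z)\operatorname{sech}^2(h_{\tau-1}+za\xi_{j_\tau})\,dz.$$

Apply $\delta$ and sum over $\tau$. The left side telescopes and is $O(\beta\Delta)$ by (G3). The integral terms total $O(ka^2\Delta)=O(\beta^2\Delta)$ by (G2), because $ka^2=aB\le\Delta B\le\beta^2$. Hence

$$\delta[h_t-h_{t_0}]\ge\frac ik\cdot\frac\Delta8-O(\beta\Delta).\tag{7}$$

**Step 2: bias of the prediction.** By (6), (G3) and $|\delta[h_{t_0}]|\le C_1\kappa$,

$$\delta[\tanh(h_t+u_t)]=\delta[h_t-h_{t_0}]+O(\beta\Delta).$$

Replacing $q_+$ and $q_-$ by $1/3$ changes $D_t$ by at most $4\kappa$. Therefore

$$V_t=D_t+\tfrac13\delta[h_t-h_{t_0}]+O(\beta\Delta).\tag{8}$$

At $t=t_0$, this gives $D_{t_0}\ge-O(\beta\Delta)$.

**Step 3: the empirical residual.** Updating $h$ changes $D$ by at most $a\le\eta/20$.

If $D_{\tau-1}<0$, then $s_\tau=-1$. The intercept update raises $D$ by at least $q_-\operatorname{sech}^2(1)\,\eta/2\ge\eta/20$, so $D_\tau\ge D_{\tau-1}$. If $D_{\tau-1}\ge0$, then $D_\tau\ge-\eta$.

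Thus $D_t\ge\min\{D_{t_0},-\eta\}\ge-O(\beta\Delta)$. Substituting this and (7) into (8) proves the lemma. ∎

**Proof of Theorem 4.2.** The first three cases assume $R\kappa\le c_0$, so that $\kappa\le\sqrt{\kappa/R}$.

**Case 1: condition (3) holds.** Take $C_4\beta\le1/200$. Time zero is regular, and $V_0=0$. Each batch is independent of its starting weights. Lemmas B.1–B.3 and induction show that, with probability at least $1-C\kappa$, every batch is good and ends at a regular time with $V_t\ge0$.

In the second half of the last batch, $V_t\ge\Delta/48-\Delta/200$. Condition (3) implies $k\ge2$, so the average of $i/k$ over $0\le i<k$ is at least $1/4$. Hence

$$\mathbb E[f^\star(y-\bar p)]\ge\frac12\left(\frac\Delta{96}-\frac\Delta{200}\right)\ge\frac\Delta{400}.$$

**Case 2: $\eta>\beta\Delta$.** Let $x=y$, $\mathbb Ey=\frac14\tanh\eta$, and $\mathcal F=\{\pm1\}$. By (2), $\tanh\eta\ge\beta\Delta/2\ge5\kappa$. Except with probability $2RN^{-1/4}\le2\kappa$, every batch has label mean in $(0,\tanh\eta)$.

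The iterates then alternate between $0$ and $\tanh\eta$. Each iterate, and also $\bar p$, equals $\lambda\tanh\eta$ for a deterministic $\lambda\in\{0,1\}\cup[1/3,1/2]$. Its error is at least $\frac1{12}\tanh\eta\ge\beta\Delta/24$.

**Case 3: $\eta k<20B$.** Let $y=1$, and let $\mathcal F$ consist of the constants $\pm\Delta$. By (2), $g_t\le\Delta\eta T\le20\beta^2\le1$. The test $+\Delta$ has correlation at least $\Delta/5$ with every residual.

**Case 4: $R\kappa>c_0$.** By hypothesis, $\eta k\kappa\le c_0$. Use the three-region distribution with the tests $\pm\xi_j\mathbf 1_+$ and $\pm(\kappa/32)\mathbf 1_0$.

On region $+$, every iterate has the form $\tanh h_w$ and has population mean zero. With probability at least $1-C\kappa$, every batch satisfies (G1), (G4) and, by Lemma D.1,

$$\mathbb E_m[1-\tanh h_w]\ge1-C(1+\eta k)\kappa\ge1/2$$

throughout its rounds. Some test $\xi_j\mathbf 1_+$ therefore always has empirical correlation at least $\kappa/32$.

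While the prediction on region $0$ is zero, the tests supported there have correlation at most $\kappa/64$. They are never selected. The test $(\kappa/32)\mathbf 1_0$ thus witnesses error $\kappa/96$ at all times. Finally, $\sqrt{\kappa/R}\le\kappa/\sqrt{c_0}$ in this case. ∎

### B.4 Proofs of the Corollaries

**Proof of Corollary 4.3.** Put $N'=\lfloor N^{1/J}\rfloor$ and $b'=\lfloor3n/(2J)\rfloor$. Then $\kappa'=\sqrt{\log N'/b'}\in[\kappa/2,\kappa]$, and Assumption 1 holds for these parameters with one batch.

Take the $J$ instances of Theorem 4.2 for $k=1,2,4,\dots,2^{J-1}$. Mix them uniformly on disjoint domains. Let a test choose a member of each component's class independently. This class is closed under negation and has at most $N$ elements.

By Chernoff's inequality, all components receive between $b'/2$ and $b'$ points except with probability $2Je^{-cn/J}\le CJ\kappa$. The empirical maximization separates over components, so each runs Algorithm 1 on its own points. All $J$ conclusions of Theorem 4.2 therefore hold with probability at least $1-CJ\kappa$.

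Every $1\le t\le T$ lies in $[k/2,k]$ for one component. Time zero is covered by $\bar p=p_0$ for $k=1$. The total error is the average of the nonnegative component errors, so it is at least $c\sqrt\kappa/J$. ∎

**Proof of Corollary 4.4.** Take the instance of Theorem 4.2 for step size $\eta/4$. Let the logging policy play $y(x)$, and define

$$Q_f(x,a)=\frac12+\frac14f(x)(a-y(x))\in[0,1],\qquad f\in\mathcal F.$$

Let the true reward be $Q_{f^\star}$. Every critic equals $1/2$ on logged pairs, so the penalty is constant on the class. The mean action of $\pi_t$ is $\tanh(\frac\eta4\sum_{\tau\le t}f_\tau)$, and the critic maximizes $\hat{\mathbb E}_t[f(y-p_{t-1})]$. Thus (1) coincides with Algorithm 1. The shortfall relative to the logging policy is $\frac14\mathbb E[f^\star(y-\bar p)]$. ∎

## C Detailed Proof of Theorem 5.1

Set

$$K=\left\lfloor\frac1{36\epsilon^2}\right\rfloor,\qquad J=\lceil\epsilon^{-8}\rceil,\qquad M=\lceil\sqrt N\rceil,\qquad\mu=100\epsilon^2.$$

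We define two instances, indexed by $\theta\in\{0,1\}$. Draw $z_1,\dots,z_K$ independently with density $\frac12\operatorname{sech}^2z$, so that each $\tanh z_i$ is uniform on $[-1,1]$. Put $S=\sum_i\tanh z_i$ and $y=\operatorname{sign}S$.

Group $i\le K$ contains $J$ slots, and each slot contains $M$ candidate signs. Given $z$, all candidates are independent, and those in group $i$ have mean $\tanh(z_i+\theta\mu)$. The input $x$ consists of $z$ and all candidates. The tests are the candidates, the constant one, and their negatives. There are $2(KJM+1)\le N$ of them.

### C.1 The Auditor

The auditor first selects one candidate from each slot. In instance $1$, it selects uniformly. In instance $0$, it selects with probability proportional to $\omega$, the likelihood ratio of the candidate's $n$ sample values under instance $1$ versus instance $0$, given the sampled $z$'s. This is the likelihood encoder (Song et al., 2016).

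It answers each query with the best test among the selected candidates, the constant, and their negatives. Ties are broken by a fixed order on slots and signs. If this answer is not $\nu$-accurate, it *falls back* to an exact maximizer. The auditor is therefore always $\nu$-accurate.

In *ideal experiment $\theta$*, the selections are uniform and there is no fallback. The sample values of selected candidates follow instance $1$, and those of all other candidates follow instance $\theta$. A *transcript* records the booster's view, its output, and the slots and signs returned. Its law is the same in the two ideal experiments.

**Lemma C.1.** *For each $\theta$, the real and ideal experiments can be coupled so that, with probability at least $5/6$, no fallback occurs and their transcripts agree.*

*Proof.* **Step 1: selection.** For $\theta=1$, the laws of the candidates and selections agree. For $\theta=0$, condition on the sampled $z$'s. The likelihood ratio of one sign has second moment

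$$1+\frac{\sinh^2\mu}{\cosh^2(z_i+\mu)}\le\cosh^2\mu\le e^{\mu^2}.$$

Hence $\mathbb E\omega^2\le e^{n\mu^2}\le N^{1/4}$.

In one slot, the joint density of the candidate values and selected index $j$, relative to the product law of the candidates, is $\omega_j/\sum_l\omega_l$ in the real experiment. It is $\omega_j/M$ in the ideal one. Their total variation distance is

$$\frac12\mathbb E\left|\frac1M\sum_l\omega_l-1\right|\le N^{-1/8}.$$

Summing over the $KJ\le\epsilon^{-10}$ slots gives at most $\epsilon^2$.

**Step 2: accuracy.** Work in an ideal experiment, and put $m_i=\tanh(z_i+\mu)$. Given the sampled $z$'s, the unselected candidates are independent of all queries. By Hoeffding's inequality, except with probability $2/N$, every unselected signed candidate $f$ in group $i$ satisfies, for all $t$,

$$\hat{\mathbb E}[fr_t]\le|\hat{\mathbb E}[m_ir_t]|+2\mu+4\sqrt{\log(NT)/n}.$$

By Markov's inequality, except with probability $K/(J\epsilon^4)\le\epsilon^2$, the average of the selected candidates in every group $i$ is within $\epsilon^2$ of $m_i$ in empirical $L_2$. For every query, some selected signed candidate then has correlation at least $|\hat{\mathbb E}[m_ir_t]|-2\epsilon^2$.

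Since $2\mu+2\epsilon^2=202\epsilon^2\le\sqrt{L/n}$, all answers are $\nu$-accurate. The total failure probability is at most $2\epsilon^2+2/N<1/6$. ∎

### C.2 Incompatibility of the Two Instances

The next argument uses the integration-by-parts identity behind fingerprinting lemmas (Bun et al., 2017).

**Lemma C.2.** *No $[-1,1]$-valued function of one candidate per slot has error at most $\epsilon$ in both instances.*

*Proof.* Let $P(z)$ be the function's conditional mean in instance $0$. It does not depend on which candidate is used in each slot. The conditional mean in instance $1$ is $P(z+\mu\mathbf 1)$. Define $G(s)=\mathbb EP(z+s\mathbf 1)$.

Suppose both errors are at most $\epsilon$. Since $\mathbb Ey=0$, the constant test gives $G(\mu)-G(0)\le2\epsilon$.

In instance $0$, an unused candidate from group $i$ gives $|\mathbb E[\tanh z_i\,(y-P(z))]|\le\epsilon$. Moreover, $\mathbb ES^2=K/3$ and $\mathbb ES^4\le K^2/3$, so Hölder's inequality gives $\mathbb E|S|\ge\sqrt K/3$. Summing over groups,

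$$\mathbb E[SP(z)]\ge\sqrt K/3-K\epsilon\ge\sqrt K/6.$$

Differentiating the shifted density gives

$$G'(0)=2\mathbb E[SP(z)],\qquad|G''(s)|\le\mathbb E\Big[4S^2+2\sum_i\operatorname{sech}^2z_i\Big]=\frac{8K}3.$$

Using $\sqrt K\ge1/(7\epsilon)$, we obtain

$$G(\mu)-G(0)\ge\frac{\mu\sqrt K}3-\frac43K\mu^2\ge\frac{100}{21}\epsilon-371\epsilon^2>2\epsilon,$$

which is a contradiction. ∎

**Proof of Theorem 5.1.** The two ideal transcripts have the same law. By Lemma C.2, each transcript defines a predictor that fails in at least one instance. For some $\theta$, its failure probability is therefore at least $1/2$. Lemma C.1 gives failure probability at least $1/2-1/6=1/3$ in the real experiment. ∎

## D Supporting Lemmas

Here $\delta[F]=\mathbb E_mF-\mathbb EF$ for $m$ i.i.d. points, where $b/8\le m\le b$.

**Lemma D.1 (Uniform deviation).** *Let $\mathcal G$ and $\mathcal Z$ each contain at most $N$ functions bounded by one, with $\mathcal G=-\mathcal G$. Fix a function $g^0$, a radius $B\ge0$, and a $1$-Lipschitz $\chi:\mathbb R\to[-1,1]$. Then*

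$$\sup_{\zeta\in\mathcal Z}\ \sup_{g\in g^0+B\operatorname{conv}\mathcal G}|\delta[\zeta\chi(g)]|\le C(1+B)\kappa$$

*holds in expectation and with probability at least $1-1/N$.*

*Proof.* Fix $\zeta$. The term $\zeta\chi(g^0)$ has expected absolute deviation at most $m^{-1/2}$. For the remainder, use symmetrization and the contraction inequality: coordinatewise $1$-Lipschitz maps that vanish at zero increase an absolute Rademacher average by at most a factor two (Ledoux and Talagrand, 1991, Theorem 4.12). This bounds the expected supremum by $CB\sqrt{L/m}$.

Changing one point changes the supremum over $g$ by at most $2/m$. By McDiarmid's inequality, it exceeds its mean by $x$ with probability at most $e^{-mx^2/2}$. Take a union bound over $\zeta$, and integrate the tail for the bound in expectation. ∎

In the remaining lemmas, the points are uniform on $\{\pm1\}^M$, with $M=\lfloor N/6\rfloor$. The next proof combines Maurey's sparsification (Pisier, 1981) with antithetic multilevel differences (Giles, 2015).

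**Lemma D.2 (Local deviation).** *Fix $w^0$ and numbers satisfying $\kappa B\le\rho\le1\le B$. Suppose $\chi(0)=\chi'(0)=0$ and $|\chi''|\le1$. With probability at least $1-C/N$,*

$$|\delta[\chi(h_w)]|\le C\rho\kappa B$$

*for every $w=w^0+v$ with $v\ge0$, $\|v\|_1\le B$ and $\|w\|_2\le\rho$.*

*Proof.* Let $W_K$ consist of the vectors $w^0+\frac1K\sum_{i\le K}v_i$ with $v_i\in\{0,Be_1,\dots,Be_M\}$. It has at most $N^K$ elements. For $w',w''\in W_K$, put

$$G_{w',w''}=\tfrac12\chi(h_{w'})+\tfrac12\chi(h_{w''})-\chi(h_{(w'+w'')/2}).$$

We have $|\chi(h_{w'})|\le h_{w'}^2/2$ and $|G_{w',w''}|\le h_{w'-w''}^2/8$. Rademacher sums are sub-Gaussian, so these functions have sub-exponential norms at most $C\|w'\|_2^2$ and $C\|w'-w''\|_2^2$, respectively.

Bernstein's inequality bounds the deviation of a function of sub-exponential norm $\lambda$ by $C\lambda(\sqrt{x/m}+x/m)$, except with probability $2e^{-x}$ (Vershynin, 2018, Section 2.8). Take $x=3KL$ and a union bound. With probability at least $1-C/N$, for all powers of two $K\le2\kappa^{-2}$ and all $w',w''\in W_K$,

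$$|\delta[\chi(h_{w'})]|\le C\kappa\sqrt K\,\|w'\|_2^2,\qquad|\delta[G_{w',w''}]|\le C\kappa\sqrt K\,\|w'-w''\|_2^2.$$

Fix an admissible $w$. Draw the $v_i$ independently with mean $v$, and call the resulting vector $w^{(K)}$. Then $\mathbb Ew^{(K)}=w$ and $\mathbb E\|w^{(K)}-w\|_2^2\le B^2/K$.

Let $F_K$ be the average of $\chi(h_{w^{(K)}})$ over this draw. The difference $F_K-F_{2K}$ is the average of $G_{w',w''}$ over two independent copies of $w^{(K)}$. Consequently,

$$|\delta[F_K]|\le C\kappa\sqrt K\left(\rho^2+\frac{B^2}K\right),\qquad|\delta[F_K-F_{2K}]|\le\frac{C\kappa B^2}{\sqrt K}.$$

Taylor's theorem and unbiasedness also give $|F_K-\chi(h_w)|\le B^2/(2K)$ pointwise.

Let $K_0$ and $K_1$ be the smallest powers of two that are at least $B^2/\rho^2$ and $\kappa^{-2}$, respectively. Then $K_0\le K_1$. Telescoping from $K_0$ to $K_1$ yields

$$|\delta[\chi(h_w)]|\le C\rho\kappa B+\frac{C\kappa B^2}{\sqrt{K_0}}+\kappa^2B^2\le C\rho\kappa B.\qquad∎$$

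**Lemma D.3 (Spurious correlation).** *Suppose $\kappa\le1$. With probability at least $1-CN^{-3/4}\kappa^{-2}$, every $r\in[0,2]^m$ with $\mathbb E_mr\ge1/2$ satisfies $\max_j\mathbb E_m[\xi_jr]\ge\kappa/8$.*

*Proof.* Let $\xi_{ij}$ be coordinate $j$ of point $i$. Define

$$\omega_j=\prod_{i\le m}\left(1+\frac\kappa2\xi_{ij}\right),\qquad\bar\omega=\frac1M\sum_j\omega_j,\qquad z_i=\frac1M\sum_j\omega_j\xi_{ij}.$$

The weights are positive, with $\mathbb E\bar\omega=1$, $\mathbb Ez_i=\kappa/2$, and $\mathbb E\omega_j^2\le e^{m\kappa^2/4}\le N^{1/4}$. Thus $\bar\omega$ and each $z_i$ have variance at most $CN^{-3/4}$.

By Markov's inequality, with the stated probability, $\bar\omega\le3/2$ and $\mathbb E_m(z-\kappa/2)^2\le(\kappa/32)^2$. On this event, every admissible $r$ satisfies

$$\bar\omega\max_j\mathbb E_m[\xi_jr]\ge\mathbb E_m[zr]\ge\frac\kappa4-\frac\kappa{16}=\frac{3\kappa}{16}.$$

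Dividing by $\bar\omega$ proves the claim. ∎
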